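# A Complete and Decidable Calculus of Qualitative Liveness Arguments for Differential Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several published liveness arguments for ordinary differential equations (ODEs) are unsound. Tan and Platzer repaired them one by one, using refinement axioms of differential dynamic logic. This paper determines all sound arguments in a class called *qualitative schemata*. A schema has arbitrarily nested modalities for one unspecified polynomial ODE. It mentions any number of unspecified semialgebraic sets, which may be declared open, closed or bounded. It also mentions any number of polynomial variants, through their signs, the signs of their first Lie derivatives, and positive lower bounds on those derivatives. We prove that finitely many axiom schemes derive every valid schema, that validity is PSPACE-complete, and that every invalid schema has a counterexample with at most six state variables. In contrast, if a proof rule may assume that an arbitrary modality-free schema holds in all states, then the sound rules are not recursively enumerable, even with two variants.

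**Keywords:** differential equations, liveness, completeness, decidability, differential dynamic logic

## 1 Introduction

Verifying a hybrid system often requires showing that the solutions of an ODE reach a goal while respecting a domain constraint. Such *liveness* properties are usually proved by general arguments. A typical one says that a solution must leave a compact set on which some function has a positive derivative. The argument is justified once and then used for many ODEs, so a mistake in it can affect every application.

Tan and Platzer [1, 2] surveyed the arguments of [3–7] and found soundness errors in most of them. They derived corrected versions from a few refinement axioms of differential dynamic logic (dL), and proposed these axioms as a framework for justifying further arguments. Their proposal raises two questions. Can a fixed set of axioms justify *every* sound argument? Can the unsound arguments be recognized mechanically?

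This paper answers both questions for *qualitative schemata* (Section 2). A schema concerns one unspecified polynomial ODE, any number of sets with topological side conditions, and any number of variants. It may use the signs of the variants and of their first Lie derivatives, and positive lower bounds on these derivatives. It has no quantifiers and no other arithmetic. The refinement axioms of [1] are schemata, and Table 1 shows how surveyed arguments arise from schemata. The results are as follows.

- **Completeness and decidability.** Finitely many axiom schemes derive every valid schema, and validity is PSPACE-complete (Theorem 6).
- **Small counterexamples.** Every invalid schema fails for a polynomial ODE in at most six variables, however many sets and variants it mentions (Theorems 5 and 6).
- **A limit for proof rules.** If an arbitrary modality-free schema may be assumed throughout the state space, no effective calculus generates exactly the sound rules (Theorem 9).

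Each axiom expresses a classical fact of analysis. The work lies in proving that no further fact is needed, by realizing every ultimately periodic behavior that the axioms permit. Three difficulties arise: *i)* zeros of different variants may have to coincide exactly, infinitely often; *ii)* solutions are analytic, so an initial segment cannot simply be glued to a periodic one; and *iii)* a bounded monotone variant may have to increase at a fixed rate infinitely often, along a solution that keeps returning to a bounded set.

Appendix A contains the full proofs.

**Table 1.** Valid schemata that yield rules of [1] by instantiation. The symbol $E$ is uniform for $p$, and $E_j$ is uniform for $p_j$. The notation is defined in Section 2.

| Argument | Schema | Declarations on $S$ |
|---|---|---|
| Differential variants, staging sets | $\mathrm{Ex}\land[\neg P](p\le0\land E)\to\Diamond P$ | |
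| Staging sets with domains | $\mathrm{Ex}\land[\neg(P\land Q)](Q\land p\le0\land E)\to\langle Q\rangle P$ | |
| Bounded staging sets | $[\neg P](S\land E)\to\Diamond P$ | bounded |
| Compact staging sets | $[\neg P]S\to\Diamond P$ | compact, strict for $p$ |
| Set Lyapunov functions | $p\ge0\land\Box(p\ge0\land\neg P\to S)\to\Diamond P$ | compact, strict for $p$ |
| Higher differential variants | $\mathrm{Ex}\land[\neg P]\big(p_0\le0\land E_{k-1}\land\bigwedge_{j<k-1}(p_{j+1}\ge0\to E_j)\big)\to\Diamond P$ | |

In the last row, take $p_0=p$, $p_j=p^{(j)}-\varepsilon$ for $j\ge1$, and $E_j\equiv p^{(j+1)}\ge\varepsilon$, where $p^{(j)}$ is the $j$-th Lie derivative.

## 2 Background

This section isolates the schematic fragment of dL [8] used in the paper.

### 2.1 Syntax

A *signature* has finitely many predicate symbols, finitely many variant symbols, and *declarations* of the following kinds:

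- a predicate symbol is *open* or is *closed*, but not both;
- a predicate symbol is *bounded*;
- a closed symbol $S$ is *strict for* $p$, meaning that $\dot p>0$ throughout $S$;
- a closed symbol $S$ is *uniform for* $p$, meaning that $\dot p\ge\varepsilon$ throughout $S$ for some constant $\varepsilon>0$;
- the ODE is *globally Lipschitz*.

Here $\dot p$ is the Lie derivative of $p$. Uniform symbols also count as strict, and *compact* means closed and bounded.

The *atoms* are the predicate symbols, the formulas $e\ge0$ and $e\le0$ where $e$ is $p$ or $\dot p$ for a variant symbol $p$, and the global existence atom $\mathrm{Ex}$. *Qualitative schemata*, or just schemata, have the grammar
$$P,Q::=\text{atom}\mid\neg P\mid P\land Q\mid\langle Q\rangle P .$$
The formula $\langle Q\rangle P$ stands for the dL formula $\langle x'=f(x)\,\&\,Q\rangle P$. Modalities may occur inside $Q$. We abbreviate
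$$[Q]P\equiv\neg\langle Q\rangle\neg P,\qquad \Diamond P\equiv\langle\mathit{true}\rangle P,\qquad \Box P\equiv[\mathit{true}]P .$$
The other connectives and the comparisons $e>0$, $e<0$, $e=0$ are defined as usual. The *closed literals* are the closed symbols, the negations of open symbols, and the atoms $e\ge0$ and $e\le0$.

### 2.2 Semantics

An *instance* consists of a polynomial ODE $x'=f(x)$ on some $\mathbb R^n$, a semialgebraic set for each predicate symbol, and a polynomial for each variant symbol, such that all declarations hold. Let $x:[0,T)\to\mathbb R^n$ be the right-maximal solution from a given state. In that state:

- $\mathrm{Ex}$ holds iff $T=\infty$;
- $\langle Q\rangle P$ holds iff there is $\tau\in[0,T)$ such that $P$ holds at $x(\tau)$ and $Q$ holds at $x(t)$ for all $t\in[0,\tau]$.

A schema is *valid* if it holds in every state of every instance.

Instances may have real coefficients. In dL these are values of constant parameters. The declarations can be made true for all parameter values by conjoining to each predicate the first-order statement that its declarations hold, since the empty set satisfies them all.

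### 2.3 Words

A *label* is a truth assignment to the atoms, and a *word* is an infinite sequence of labels. The schema $\langle Q\rangle P$ holds at position $j$ of a word iff, for some $k\ge j$, $P$ holds at $k$ and $Q$ holds at $j,\dots,k$. A word *satisfies* the schemata that hold at position $0$.

**Lemma 1 (Solutions as words).** *For every solution of an instance, $[0,T)$ splits into consecutive nonempty intervals $I_0,I_1,\dots$, possibly singletons, on each of which the label is constant. For any such splitting, a schema holds at a time in $I_j$ iff it holds at position $j$ of the resulting word. Lengthening or shortening finite runs of equal labels, keeping them nonempty, does not change which schemata a word satisfies.*

## 3 Completeness of Box Refinements

The first group of axioms concerns only the order of events along a solution. In it, $P,Q,R$ range over all schemata.

**Lemma 2 (Refinement calculus).** *Propositional tautologies, modus ponens, the rule* G *that infers $[Q]P$ from $P$, and the following axioms are sound for words, and hence for instances.*

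$$\begin{array}{ll}
\langle\cdot\rangle & \langle Q\rangle P\leftrightarrow\neg[Q]\neg P\\
\text{K} & [Q](R\to P)\to([Q]R\to[Q]P)\\
\text{DW} & [Q]Q\\
\text{DX} & (Q\land P\to\langle Q\rangle P)\land(\langle Q\rangle P\to Q)\\
\text{DR} & [R]Q\to(\langle R\rangle P\to\langle Q\rangle P)\\
\text{SAR} & [R\land\neg(P\land Q)]Q\to(\langle R\rangle P\to\langle Q\rangle P)\\
\text{Comp} & \langle Q\rangle\langle Q\rangle P\to\langle Q\rangle P\\
\text{Pers} & \langle Q\rangle P\to[\neg(P\land Q)]\langle Q\rangle P\\
\text{Last} & \neg P\land\langle Q\lor R\lor P\rangle P\to\langle\neg P\rangle\big(\langle Q\lor P\rangle P\lor\langle R\lor P\rangle P\big)
\end{array}$$

The axioms down to SAR come from [1, 8]. Axioms Comp and Pers reflect composition and uniqueness of solutions, which are also axiomatized in [9]. Axiom SAR gives a first label after a set is left. Its counterpart Last gives a last label before a set is entered.

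**Lemma 3 (Completeness for words).** *A schema satisfied by every ultimately periodic word is derivable in the refinement calculus.*

## 4 Completeness With Topology and Variants

### 4.1 Analytic Axioms

Many words do not come from solutions, so further axioms are needed. Let $\mathrm{Bd}$ be the disjunction of all bounded symbols. Let $\mathrm{Str}_p$ and $\mathrm{Uni}_p$ be the disjunctions of the symbols that are strict, respectively uniform, for $p$. Define
$$\mathrm{conv}(p)\equiv\Box(\dot p\ge0)\land\Box\Diamond(p\le0\lor\mathrm{Bd}),\qquad
\mathrm{meet}(P,Q)\equiv\langle P\lor Q\rangle P\land\langle P\lor Q\rangle Q .$$
The first formula implies that $p$ is nondecreasing with a finite limit. The second says that $P$ and $Q$ both occur before $P\lor Q$ fails.

**Lemma 4 (Analytic axioms).** *The following axioms are sound. In* COR*, $P$ and $Q$ are closed literals. The term $e$ is $p$ or $\dot p$, the relation $\succcurlyeq$ is $\ge$ or $>$, and $\preccurlyeq$ is $\le$ or $<$. Axioms* GEx *and* Lin *are included only if the ODE is declared globally Lipschitz.*

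$$\begin{array}{ll}
\text{Ar} & (e\ge0\lor e\le0)\land(\mathrm{Str}_p\to\dot p>0)\\
\text{COR} & \neg P\land[R\land\neg P]Q\to(\langle R\rangle P\to\langle Q\rangle P)\\
\text{DI} & (p\succcurlyeq0\to[\dot p\ge0]\,p\succcurlyeq0)\land(p\preccurlyeq0\to[\dot p\le0]\,p\preccurlyeq0)\\
\text{Id} & \Diamond\big(\Box(e=0)\lor(R\land\langle e=0\rangle\neg R)\big)\to\Box(\dot p=0)\\
\text{CEx} & \Diamond\mathrm{Ex}\to\Box\mathrm{Ex}\\
\text{BEx} & \Box\Diamond\mathrm{Bd}\to\mathrm{Ex}\\
\text{DV} & \mathrm{Ex}\to\Diamond\bigwedge_p\neg(\mathrm{conv}(p)\land\mathrm{Uni}_p)\\
\text{LaS} & \mathrm{conv}(p)\to\Diamond\Box\neg\,\mathrm{meet}(\mathrm{Bd},\mathrm{Str}_p)\\
\text{GEx} & \mathrm{Ex}\\
\text{Lin} & \mathrm{conv}(p)\to\Diamond\Box\neg\big(\mathrm{Uni}_p\lor(\mathrm{Str}_p\land\Diamond\mathrm{Bd})\big)
\end{array}$$

Axioms COR, DI, BEx and GEx are versions of principles used in [1]. Axiom Id is the identity theorem for analytic functions. Axiom DV applies the differential variant argument [3] to all variants at once, and LaS is a form of LaSalle's argument [10].

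### 4.2 Realization and Completeness

Let $\Theta$ be the conjunction of the axioms of Lemma 4, where $R$ is restricted to $P\lor Q$ in COR and to atoms and negated atoms in Id. Its size is polynomial in the size of the signature.

**Theorem 5 (Polynomial realization).** *For every ultimately periodic word satisfying $\Box\Theta$, there are an instance of dimension at most six and a state of it that satisfies exactly the same schemata as the word.*

*Proof Sketch (Appendix A.3).* The word is laid out along a phase variable $\theta$, with its whole prefix below $\theta=1$. Each variant is an exponential polynomial in $\theta$. A correction that vanishes to fourth order at the integers produces the prefix without disturbing later events. A change of speed then passes quickly through the phases where convergent variants must grow at a fixed rate. The predicates are read off from $\theta$. ∎

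**Theorem 6 (Completeness and decidability).** *For a qualitative schema $\varphi$, the following are equivalent:*

1. *$\varphi$ is derivable from the axioms and rules of Lemmas 2 and 4;*
2. *$\varphi$ is valid;*
3. *$\varphi$ holds in all states of all instances of dimension at most six;*
4. *every word satisfies $\Box\Theta\to\varphi$.*

*Deciding validity, given the signature and $\varphi$, is PSPACE-complete.*

The theorem also settles proof rules whose arithmetic premises are declarations, such as the compact staging set rule of [1].

**Corollary 7 (Rules with a common context).** *Let $\psi_1,\dots,\psi_m,\varphi$ be schemata. Consider the rule that, subject to the declarations, infers $\Gamma\vdash\varphi$ from $\Gamma\vdash\psi_1,\dots,\Gamma\vdash\psi_m$. It is sound for all contexts $\Gamma$ iff $\bigwedge_i\psi_i\to\varphi$ is derivable.*

**Corollary 8 (Analytic transfer).** *A valid schema without the Lipschitz declaration also holds for real analytic ODEs and variants on $\mathbb R^n$, with semianalytic predicates satisfying the declarations.*

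**Example 1 (Lexicographic variants).** Let $E$ be uniform for $p$ and let $E'$ be uniform for $q$. A direct continuous analog of a lexicographic ranking argument is
$$\mathrm{Ex}\land[\neg P]\big(p\le0\land q\le0\land\dot p\ge0\land(E\lor E')\big)\to\Diamond P .$$
This is valid for globally Lipschitz ODEs. If $P$ never holds, then Lin shows that $E$ eventually stays false. From then on $E'$ and $\mathrm{conv}(q)$ hold, contradicting DV. If a bounded symbol is conjoined to the box postcondition, LaS can replace Lin.

Global existence alone is not enough. Keep $\mathrm{Ex}$, $\neg P$, $p<0$, $q<0$ and $\dot p>0$ true, and let $(E,E',\operatorname{sgn}\dot q)$ cycle through
$$(0,1,+),\ (1,1,+),\ (1,0,+),\ (1,0,0),\ (1,0,-),\ (1,0,0),\ (1,0,+),\ (1,1,+).$$
Consecutive labels differ in one atom, so COR holds. The zeros of $\dot q$ are isolated, so Id holds. The first label witnesses DV because $\mathrm{conv}(q)$ is false. The remaining axioms are immediate, so Theorem 5 gives a polynomial counterexample. In it, $q$ loses its progress during ever shorter visits to $E$.

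## 5 Proof Rules With Global Premises

A premise $\vdash\psi$ says that $\psi$ holds in the entire state space. This can give more information than the assumption $\Box\psi$ along one solution. Consider rules of the form
$$\mathrm R_\psi\quad\frac{\vdash\psi}{\vdash\Diamond\neg S}$$
where $S$ is declared compact and $\psi$ is a schema without modalities or $\mathrm{Ex}$. The rule is *sound* if every instance that satisfies $\psi$ in all states also satisfies $\Diamond\neg S$ in all states.

**Theorem 9 (Global premises).** *The set of sound rules $\mathrm R_\psi$ is not recursively enumerable. This holds even if $\psi$ mentions only $S$, closed predicate symbols and two variants.*

*Proof Sketch (Appendix A.5).* The premise describes a closed cover of $\mathbb R^n$ whose nerve lies in a given complex. It also forces any solution that stays in $S$ to follow a given loop of that complex forever. Since $\mathbb R^n$ is simply connected and $S$ is compact, this is possible exactly when the loop has finite order in the fundamental group. ∎

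## 6 Related Work

**Liveness Arguments.** The closest work is [1, 2], which supplies the setting and several of the axioms. It proves soundness of particular rules and refutes others by individual counterexamples. To our knowledge, no completeness theorem or decision procedure was known for this class of arguments.

**Completeness in dL.** The logic is complete for ODE invariants [9, 11], for open properties of compact initial value problems over compact time horizons [12], and for robust reachability [13]. These results concern formulas about given systems. Theorem 6 concerns principles that hold for all polynomial ODEs, and allows unbounded time, blow up and nonrobust sets. It does not decide liveness of a given ODE. Its discrete counterpart is the completeness theorem of Kozen and Tiuryn for propositional Hoare rules [14].

**Temporal Logic.** On words, schemata are linear temporal logic without the next operator. Complete calculi for linear temporal logic [15] and its complexity [16] are classical, as is its interpretation over finitely varying real time [17]. Lemma 3 adapts the finite canonical model method [18] to the refinement axioms. The undecidability of loop contractibility, which underlies Theorem 9, has been used in a similar way in distributed computing [19].

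**Qualitative Simulation.** Alternating sequences of time points and intervals labelled by signs are the basic objects of qualitative simulation, which can prove temporal properties of ODEs [20]. With the arithmetic constraints allowed there, spurious behaviors cannot be eliminated effectively [21]. Theorem 5 shows that, in the present language, $\Theta$ leaves no spurious ultimately periodic behavior.

## 7 Conclusion

With the axioms added here, the refinement approach is complete for qualitative schemata. Each schema either has a derivation or fails for a small polynomial ODE, and polynomial space suffices to tell which. Rules with unrestricted global premises admit no such calculus. This gives a mathematical reason to state liveness arguments as axioms.

## References

1. Y. K. Tan, A. Platzer. An axiomatic approach to liveness for differential equations. FM 2019. arXiv:1904.07984.
2. Y. K. Tan, A. Platzer. An axiomatic approach to existence and liveness for differential equations. *Formal Aspects Comput.* 33, 2021.
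3. A. Platzer. Differential-algebraic dynamic logic for differential-algebraic programs. *J. Log. Comput.* 20(1), 2010.
4. S. Prajna, A. Rantzer. Convex programs for temporal verification of nonlinear dynamical systems. *SIAM J. Control Optim.* 46(3), 2007.
5. S. Ratschan, Z. She. Providing a basin of attraction to a target region of polynomial systems by computation of Lyapunov-like functions. *SIAM J. Control Optim.* 48(7), 2010.
6. A. Sogokon, P. B. Jackson. Direct formal verification of liveness properties in continuous and hybrid dynamical systems. FM 2015.
7. A. Taly, A. Tiwari. Switching logic synthesis for reachability. EMSOFT 2010.
8. A. Platzer. A complete uniform substitution calculus for differential dynamic logic. *J. Autom. Reas.* 59(2), 2017.
9. A. Platzer, Y. K. Tan. Differential equation invariance axiomatization. *J. ACM* 67(1), 2020.
10. J. P. LaSalle. Some extensions of Liapunov's second method. *IRE Trans. Circuit Theory* 7(4), 1960.
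11. P. Panja, A. Platzer. Complete semialgebraic invariance axiomatization: topological properties. arXiv:2612.13161.
12. A. Platzer, L. Qian. Axiomatization of compact initial value problems: open properties. arXiv:2410.13836.
13. N. Abou El Wafa, A. Platzer. Complete robust hybrid systems reachability. arXiv:2602.22853.
14. D. Kozen, J. Tiuryn. On the completeness of propositional Hoare logic. *Inf. Sci.* 139, 2001.
15. D. Gabbay, A. Pnueli, S. Shelah, J. Stavi. On the temporal analysis of fairness. POPL 1980.
16. A. P. Sistla, E. M. Clarke. The complexity of propositional linear temporal logics. *J. ACM* 32(3), 1985.
17. H. Barringer, R. Kuiper, A. Pnueli. A really abstract concurrent model and its temporal logic. POPL 1986.
18. D. Kozen, R. Parikh. An elementary proof of the completeness of PDL. *Theor. Comput. Sci.* 14, 1981.
19. E. Gafni, E. Koutsoupias. Three-processor tasks are undecidable. *SIAM J. Comput.* 28(3), 1999.
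20. B. Shults, B. J. Kuipers. Proving properties of continuous systems: qualitative simulation and temporal logic. *Artif. Intell.* 92, 1997.
21. A. C. C. Say, H. L. Akın. Sound and complete qualitative simulation is impossible. *Artif. Intell.* 149, 2003.
22. J. J. Rotman. *An Introduction to the Theory of Groups*, 4th edition, Chapter 12. Springer, 1995.

## A Proofs

### A.1 Words and Refinements

**Proof of Lemma 1.** Solutions are analytic in time. A polynomial evaluated along a solution therefore vanishes identically or has finitely many zeros in each compact subinterval of $[0,T)$. The atom $\mathrm{Ex}$ is constant along a solution. This gives the splitting, after subdividing a final interval if necessary. The other claims follow by induction on the schema, because the solution from $x(t)$ is the remainder of the same solution. ∎

**Proof of Lemma 2.** Only three axioms need comment. In each case, let position $k$ witness the assumed diamond formula at position $0$.

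For SAR, suppose that $Q$ first fails at $i\le k$; if there is no such $i$, we are done. The box assumption forces $P\land Q$ at some position before $i$, and that position witnesses $\langle Q\rangle P$.

For Pers, if $P\land Q$ fails at $0,\dots,i$, then $k>i$. So $k$ is also a witness from $i$.

For Last, take $k$ minimal. Then $k>0$, $P$ fails before $k$, and $Q$ or $R$ holds at $k-1$. Position $k-1$ witnesses the conclusion. ∎

**Proof of Lemma 3.** By $\langle\cdot\rangle$, K and G, diamonds are monotone in their postconditions and distribute over disjunction. By DW and DR, they are monotone in their domains. We use these facts freely.

*A crossing principle.* Let $A_1,\dots,A_m,A'_1,\dots,A'_l$ be provably disjoint and exhaustive, and put $U\equiv\bigvee_iA_i$. We derive
$$U\land\Diamond\neg U\to\bigvee_{i,j}\Diamond\big(A_i\land\langle A_i\lor A'_j\rangle A'_j\big).\tag{1}$$
For provably disjoint $P_1,P_2$, use SAR with $P\equiv P_1$ and $Q\equiv R\land\neg P_2$. The domain of its box is equivalent to $R\land\neg P_1$. If the box fails, DW gives $\langle R\land\neg P_1\rangle P_2$. Together with the symmetric instance, this yields
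$$\langle R\rangle(P_1\lor P_2)\to\langle R\land\neg P_2\rangle P_1\lor\langle R\land\neg P_1\rangle P_2 .$$
Splitting off one $A'_j$ at a time gives $\Diamond\neg U\to\bigvee_j\langle U\lor A'_j\rangle A'_j$. Splitting off one $A_i$ at a time with Last, DW and Comp gives
$$\neg A'_j\land\langle U\lor A'_j\rangle A'_j\to\bigvee_i\Diamond\big(\neg A'_j\land\langle A_i\lor A'_j\rangle A'_j\big).$$
By DX, the formula under the last $\Diamond$ implies $A_i$. This proves (1).

*A finite graph.* Suppose $\varphi$ is not derivable. A *type* is a consistent conjunction that contains each subformula of $\varphi$ or its negation. Types are provably disjoint and exhaustive, and some type contains $\neg\varphi$. Draw an edge from $A$ to $A'$ if $A=A'$ or if $A\land\langle A\lor A'\rangle A'$ is consistent. For every edge and every subformula $\langle Q\rangle P$,
$$\langle Q\rangle P\in A\iff Q\in A\ \text{ and }\ \big(P\in A\text{ or }\langle Q\rangle P\in A'\big).\tag{2}$$
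Axiom DX proves this for $A=A'$. For $A\ne A'$ it leaves two cases.

- Suppose $Q\in A$ and $\langle Q\rangle P\in A'$. Then $Q\in A'$, so $\langle A\lor A'\rangle A'$ implies $\langle Q\rangle\langle Q\rangle P$. Comp and consistency give $\langle Q\rangle P\in A$.
- Suppose $\langle Q\rangle P\in A$, $P\notin A$ and $\langle Q\rangle P\notin A'$. Then $A\lor A'$ implies $\neg(P\land Q)$. Pers derives $A\to[A\lor A']\neg A'$, which contradicts the edge.

If $\langle Q\rangle P\in A$, then a type containing $P$ is reachable from $A$. To see this, let $U$ be the disjunction of the reachable types. No edge leaves them, so (1) and G derive $U\to\Box U$. If none contained $P$, we could derive $A\to\Box\neg P$, making $A$ inconsistent.

Take a path from a type containing $\neg\varphi$ into a terminal strongly connected component. Continue by repeating a closed walk through all types of that component. By (2), a formula $\langle Q\rangle P$ on this path persists, together with $Q$, until $P$ appears. If $P$ never appeared, the formula would belong to a type of the terminal component from which no type containing $P$ is reachable, which is impossible. Induction using (2) now shows that each subformula holds exactly at the positions whose types contain it. The resulting ultimately periodic word falsifies $\varphi$. ∎

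### A.2 Soundness of the Analytic Axioms

**Proof of Lemma 4.** Axioms Ar and CEx are immediate, and DI follows from the mean value theorem. For COR, the closed set $P$ is first reached at some time $\tau>0$. The closed set $Q$ contains the solution on $[0,\tau)$, hence also at $\tau$.

The assumption of Id makes $e$ vanish on a nondegenerate time interval. Then $e$ vanishes on all of $[0,T)$, and so does $\dot p$.

A solution with $T<\infty$ eventually leaves every bounded set forever, and this cannot happen for a globally Lipschitz ODE. This proves BEx and GEx.

Polynomials are bounded on bounded sets. So once $\mathrm{conv}(p)$ holds, $p$ is nondecreasing and has a finite limit. The times at which $\mathrm{conv}(p)\land\mathrm{Uni}_p$ holds therefore have finite measure. Finitely many such sets cannot cover $[0,\infty)$, which proves DV.

For LaS, assume $\mathrm{conv}(p)$ and let $C=\overline{\mathrm{Bd}}\cap\mathrm{Str}_p$. This set is compact, and $\dot p>0$ on it. Whenever $\mathrm{meet}(\mathrm{Bd},\mathrm{Str}_p)$ holds, a connected piece of the future solution is covered by the closed sets $\overline{\mathrm{Bd}}$ and $\mathrm{Str}_p$ and meets both. It therefore meets $C$. So if the conclusion fails, the solution visits $C$ at times cofinal in $[0,T)$. By compactness there are $\tau,\gamma>0$ such that after each visit the solution exists for a further time $\tau$, during which $p$ gains at least $\gamma$. This contradicts convergence.

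For Lin, a globally Lipschitz polynomial ODE is affine. Hence $g(t)=p(x(t))-\lim p$ is an exponential polynomial tending to $0$. Its forward translates span a finite-dimensional space, which contains the limit $g'$ of its difference quotients. So $g'\to0$, and $\mathrm{Uni}_p$ eventually stays false. By the Jordan form, a solution of an affine ODE is bounded or tends to infinity in norm. In the second case $\Diamond\mathrm{Bd}$ eventually stays false. In the first, the argument for LaS with a closed ball containing the solution shows that $\mathrm{Str}_p$ eventually stays false. ∎

### A.3 Polynomial Realization

**Proof of Theorem 5.** Fix an ultimately periodic word satisfying $\Box\Theta$. The letter $c$ denotes positive constants that may decrease from line to line.

**Step 1: Laying out the word.** Write $a\sqsubseteq b$ if every closed literal true in label $b$ is true in label $a$. Consecutive labels are comparable. Otherwise some closed literal $Q$ holds only in the earlier one and some closed literal $P$ holds only in the later one, violating COR with $R\equiv P\lor Q$.

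Call a variant *constant* if $\dot p=0$ at every position. Its sign is then constant by DI. Call a label *thin* if it satisfies $p=0$ or $\dot p=0$ for some nonconstant $p$.

Let $a$ be thin, with $e=0$ witnessing this, and let $b\ne a$ be adjacent to it in the word. By Id, $b$ satisfies $e\ne0$. Thus $b\not\sqsubseteq a$, and so $a\sqsubseteq b$. The same reasoning applied to $b$ shows that $b$ is not thin. Also by Id, the word does not end in an infinite run of a thin label.

Collapse each run of a thin label to one occurrence, and regard it as a point. Regard every other occurrence of a label as an open interval. Between two adjacent intervals, insert a point carrying the $\sqsubseteq$-smaller label. If the word starts with an interval, put a point with the same label in front. The new word is ultimately periodic and alternates between points and intervals. By Lemma 1 it satisfies the same schemata.

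Place its points at *nodes* $\theta_0<\theta_1<\cdots$, consisting of finitely many numbers in $(0,1)$ followed by $1,2,3,\dots$. Every *phase* $\theta\ge\theta_0$ now has a label. By putting enough nodes below $1$, we make the labelling $N$-periodic from slightly before $\theta=1$ onward, with $N$ even. Call the part $\theta\ge1$ the *loop*. Each closed literal holds on a closed set of phases.

Call the word *recurrent* if $\mathrm{Bd}$ occurs in the loop, and *transient* otherwise. Let $M$ be the set of variants for which $\mathrm{conv}(p)$ holds in the loop. Let $\delta(\theta)\le1$ be the distance to the nearest node. Put $\omega=2\pi/N$ and
$$u=\cos\omega\theta,\qquad v=\sin\omega\theta,\qquad r=e^{-\theta},\qquad\rho=e^{\theta}.$$
The function $\rho$ is used only for transient words.

**Step 2: The variants.** For each $p$ we construct a polynomial $V_p(\theta)$ in these functions. The signs of $V_p$ and $V_p'=dV_p/d\theta$ will be the signs $s(\theta)$ and $d(\theta)$ that the labels assign to $p$ and $\dot p$. In addition, wherever $\mathrm{Str}_p$ holds,
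$$V_p'\ge ce^{-\theta}\ \text{ if }p\in M,\qquad V_p'\ge c\ \text{ if }p\notin M.\tag{3}$$
For constant $p$, take $0$ or $\pm1$; by Ar, $\mathrm{Str}_p$ never holds. Now let $p$ be nonconstant.

*Signs.* Both $s$ and $d$ are nonzero on the open intervals. A nonzero sign at a node is shared by the adjacent intervals. At a node where $s=0$,
$$d=s\ \text{ on the next interval},\qquad d=-s\ \text{ on the previous interval, if any}.\tag{4}$$
Indeed, suppose the next interval has $s=+$ and $d=-$. Then $\dot p\le0$ also holds at the node, contradicting $p\le0\to[\dot p\le0]\,p\le0$. If the previous interval has $s=d=+$, then $p>0\to[\dot p\ge0]\,p>0$ is contradicted in the same way. The other two cases are symmetric. In particular, no interval has $s=0$ at both ends.

*Interpolation.* Call values $m_j$ at the nodes *compatible* if they have sign $s$ and their increment over each interval has sign $d$. By (4), the increment condition is automatic on an interval with a zero at one end. On any other interval, a value at the right end extends to the left end by halving or doubling. So compatible values can always be extended backward.

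Compatible values are interpolated by a smooth function $W$ with signs $s$ and $d$. Near $\theta_j$, take $m_j\pm(\theta-\theta_j)^k$. Here $k=1$ if $d(\theta_j)\ne0$, $k=2$ if $d$ changes sign there, and $k=3$ otherwise. Join these pieces by arcs with nonvanishing derivative. Then $|W|,|W'|\ge c\delta^3$ on each compact interval.

We use the following form of the Weierstrass theorem. A smooth function on a compact interval, or on a circle, can be approximated in $C^4$ by polynomials, or trigonometric polynomials, that match its derivatives of order at most $3$ at finitely many given points. This holds because a dense linear subspace meets every closed affine subspace of finite codimension densely.

*The loop.* We first construct a function $W_\infty$ for the periodic part.

(a) Suppose $d$ takes both signs in the loop. Choose increments of sign $d$ that sum to zero over a period, with periodic partial sums $h_j$. Put $m_j=0$ where $s=0$, and $m_j=h_j\pm L$ where $s=\pm$. For large $L$ these values are compatible. Interpolate them periodically. Let $W_\infty$ be a trigonometric approximation matching to order $3$ at the integers. By Taylor's theorem, the errors in the function and its derivative are at most $\kappa\delta^3$, with $\kappa$ as small as we wish. So the signs are preserved.

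(b) Suppose $d$ does not take both signs in the loop. By (4), every zero of $s$ in the loop is a crossing in the same direction. Periodicity then forces $s$ to be a nonzero constant. Let
$$g(\theta)=\pm\prod_j\big(1-\cos\omega(\theta-j)\big),$$
where $j$ ranges over the residues modulo $N$ with $d=0$, and the sign is chosen so that $g$ has sign $d$. Put $\lambda=1$ if $d\ge0$ in the loop and $p\notin M$, and $\lambda=-1$ otherwise. If $\lambda=1$, the definition of $\mathrm{conv}(p)$ shows that $s=+$ and that the word is transient. Let $G$ be the trigonometric polynomial with $G'+\lambda G=g$, and set
$$W_\infty=sL+e^{\lambda\theta}G .$$
Then $W_\infty'=e^{\lambda\theta}g$. For large $L$, the function $W_\infty$ has sign $s$ and is bounded away from zero on $[0,\infty)$.

In both cases, $W_\infty$ has the required signs from slightly before $\theta=1$ onward. In the loop it satisfies
$$|W_\infty|\ge c\delta^3,\qquad|W_\infty'|\ge ce^{-\theta}\delta^3.\tag{5}$$
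It also satisfies (3) there. Indeed, $\mathrm{Str}_p$ holds on a closed periodic subset of $\{d=+\}$. If this subset is nonempty and $p\notin M$, we are in case (a) or have $\lambda=1$.

*The prefix.* Extend the value $W_\infty(1)$ backward to the nodes below $1$, and interpolate. This gives a smooth $W_*$ on $[\theta_0,\infty)$ that equals $W_\infty$ on $[1-\eta,\infty)$ for some $\eta>0$. It has the required signs and satisfies (3) and (5) everywhere. Define
$$b_*(r)=\frac{W_*(\theta)-W_\infty(\theta)}{r\sin^4\pi\theta}\quad\text{for }\theta<1,$$
and $b_*(r)=0$ for $0\le r\le e^{-1}$. This function is smooth on $[0,e^{-\theta_0}]$. Approximate it in $C^4$ by a polynomial $b$ that matches to order $3$ at the points $e^{-\theta_j}$ with $\theta_j<1$. Set
$$V_p=W_\infty+r\sin^4(\pi\theta)\,b(r).$$
Since $N$ is even, $\sin\pi\theta$ is a polynomial in $u,v$. So $V_p$ has the required form.

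The error $D=V_p-W_*=r\sin^4(\pi\theta)\,(b-b_*)(r)$ vanishes with its first three derivatives at every node. Since $d/d\theta=-r\,d/dr$, its fourth derivative is bounded by $\kappa e^{-\theta}$, with $\kappa$ as small as we wish. Taylor's theorem at the nearest node gives $|D|,|D'|\le\kappa e^{-\theta}\delta^3$. By (5), we can thus ensure $|D|\le|W_*|/2$ and $|D'|\le|W_*'|/2$. Hence $V_p$ has the required signs and satisfies (3).

**Step 3: The ODE.** Let $F$ be the set of loop phases at which, for some $p\in M$, the formula $\mathrm{Str}_p$ holds (for a recurrent word) or $\mathrm{Uni}_p$ holds (for a transient word). This set is closed and periodic. We choose a speed $w(\theta)\ge1$ with $w\ge e^\theta$ on $F$, and let $d\theta/dt=w$, starting from $\theta_0$. Then
$$\frac{du}{dt}=-\omega vw,\qquad\frac{dv}{dt}=\omega uw,\qquad\frac{dr}{dt}=-rw,\qquad\frac{d\rho}{dt}=\rho w,$$
where the last equation is omitted for recurrent words. All phases are traversed in time $T=\int_{\theta_0}^\infty d\theta/w$. By CEx, the atom $\mathrm{Ex}$ is constant along the word. There are three cases.

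*(i) $\mathrm{Ex}$ is false.* The word is transient by BEx. Take $w=\rho$. The solution blows up at the finite time $T$.

*(ii) $\mathrm{Ex}$ is true and $F$ is empty.* Take $w=1$, which gives a linear ODE. Under the Lipschitz declaration, GEx and Lin force this case.

*(iii) $\mathrm{Ex}$ is true and $F$ is nonempty.* View periodic sets as subsets of the circle $\mathbb R/N\mathbb Z$. For a recurrent word, let $H$ be the closure of the set where $\mathrm{Bd}$ holds. It is disjoint from $F$. Otherwise, for some $p\in M$, the formulas $\mathrm{Bd}$ and $\mathrm{Str}_p$ hold at equal or adjacent positions in every period, contradicting LaS. For a transient word, DV gives a point outside $F$, and we let $H$ consist of that point.

Choose a trigonometric polynomial $h$ with $h\ge1$ on $F$ and $h\le-1$ on $H$. Put
$$y=\frac{h+\sqrt{h^2+r^2}}{r},\qquad z=\frac1{\sqrt{h^2+r^2}},\qquad w=1+y .$$
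Write $h_\theta=dh/d\theta$. Since $y=\exp(\operatorname{arsinh}(h/r))$, differentiation gives
$$\frac{dy}{dt}=(h+h_\theta)\,yz\,w,\qquad\frac{dz}{dt}=(r^2-hh_\theta)\,z^3\,w .$$
Adding $y,z$ as state variables therefore gives a polynomial ODE. On $F$ we have $w\ge2/r\ge e^\theta$. Where $h\le0$ we have $y\le1$. This holds on an interval in every period, so $T=\infty$. On $H$, both $y$ and $z$ lie in $(0,1]$.

In every case there are at most six state variables, and $\mathrm{Ex}$ has the required truth value. The state is bounded on the phases where $\mathrm{Bd}$ holds. For a transient word these phases lie in $[\theta_0,1]$. For a recurrent word, $\rho$ is absent, and $y,z$ are bounded on $H$ if they are present.

Interpret $p$ as the polynomial $V_p$ in the state variables. Along the solution, $\dot p=wV_p'$, so all sign atoms have the required values. By (3) and the choice of $w$, there is $\varepsilon>0$ such that:

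- $\dot p\ge\varepsilon$ at the phases where $\mathrm{Uni}_p$ holds;
- $\dot p\ge\varepsilon$ at the phases where $\mathrm{Str}_p$ holds, if the word is recurrent;
- $\rho\dot p\ge\varepsilon$ at the phases where $\mathrm{Str}_p$ holds, if the word is transient.

**Step 4: The predicates.** Let $A$ be the set of phases at which a given predicate symbol, or its negation, holds. Let $X_A$ be the set of states in which either

- $r=e^{-\theta}$ for some $\theta\in A$ with $\theta\le1$, or
- $r\le e^{-1}$ and $(u,v)=(\cos\omega\theta,\sin\omega\theta)$ for some $\theta\in A$ with $\theta\ge1$.

These conditions involve finitely many points, intervals and circular arcs. So $X_A$ is semialgebraic, and it is closed if $A$ is. The solution lies in $X_A$ exactly at the phases in $A$.

Interpret an open symbol as the complement of the set built for its negation. Interpret any other symbol as its own set $X_A$. Then make the following intersections.

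- Intersect a bounded symbol with a large ball, taken open for an open symbol and closed otherwise.
- Intersect a symbol uniform for $p$ with $\{\dot p\ge\varepsilon\}$.
- Intersect a symbol strict for $p$ with $\{\dot p\ge\varepsilon\}$ if the word is recurrent, and with $\{\rho\ge0,\ \rho\dot p\ge\varepsilon\}$ if it is transient.

All declarations now hold. By Step 3, the intersections change nothing along the solution. The solution thus carries exactly the labels of Step 1, and Lemma 1 completes the proof. ∎

### A.4 Completeness and Its Corollaries

**Proof of Theorem 6.** Lemmas 2 and 4 give 1 ⇒ 2, and 2 ⇒ 3 is trivial.

Assume 3. By Theorem 5, every ultimately periodic word satisfies $\Box\Theta\to\varphi$. By Lemma 3 this formula is derivable in the refinement calculus, so Lemma 2 gives 4.

Assume 4. Lemma 3 derives $\Box\Theta\to\varphi$, and G derives $\Box\Theta$ from the analytic axioms. This gives 1.

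Validity in propositional linear temporal logic with until is PSPACE-complete, with or without the next operator [16]. On words, $\langle Q\rangle P$ is equivalent to $Q\,\mathsf U\,(Q\land P)$, and $Q\,\mathsf U\,P$ is equivalent to $\langle Q\lor P\rangle P$. Both translations have polynomial size once subformulas are named by fresh letters. Condition 4 therefore gives the upper bound. Without variants and declarations, $\Theta$ constrains only $\mathrm{Ex}$, which gives the lower bound. ∎

**Proof of Corollary 7.** Validity of $\bigwedge_i\psi_i\to\varphi$ makes the rule sound. Conversely, take $\Gamma=\{\psi_1,\dots,\psi_m\}$. Now apply Theorem 6. ∎

**Proof of Corollary 8.** The schema is derivable without GEx and Lin. Lemma 1 and the soundness proofs of the other axioms apply unchanged to analytic functions and semianalytic sets. ∎

### A.5 Global Premises

**Proof of Theorem 9.** Let $\Delta$ be a finite connected simplicial complex with an edge loop $\ell=v_0v_1v_2v_3v_0$ through four distinct vertices. Read indices modulo $4$. Let $Q_0,\dots,Q_3$ express that $(p,q)$ lies in the four closed quadrants, in counterclockwise order, with $Q_0\equiv p\ge0\land q\ge0$. Take a closed symbol $C_v$ for each vertex $v$. Let $\psi$ be the conjunction of:

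- (a) $\bigvee_vC_v$, and $\neg\bigwedge_{v\in\sigma}C_v$ for every nonempty vertex set $\sigma$ that is not a simplex;
- (b) $S\to(p,q)\ne(0,0)\land\operatorname{sgn}\dot p=-\operatorname{sgn}q\land\operatorname{sgn}\dot q=\operatorname{sgn}p$;
- (c) $S\land Q_j\to C_{v_j}$ for each $j$.

We show that $\mathrm R_\psi$ is unsound iff $\ell$ has finite order in $\pi_1(\Delta)$.

*Unsoundness implies finite order.* Suppose an instance satisfies $\psi$ everywhere and has a solution that stays in $S$. This solution exists for all time. On the compact set $S\cap Q_0$ we have $\dot q-\dot p>0$, so the solution cannot stay there forever. It cannot exit at $q=0<p$, where $\dot q>0$, so it exits into $Q_1$. The other quadrants are symmetric. Hence there are times $t_0\le t_1\le\cdots$ with $x([t_j,t_{j+1}])\subseteq C_{v_j}$.

With $\sigma$ ranging over the nonsimplices and $\operatorname{dist}(x,\emptyset)=\infty$, define
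$$\mu(x)=\min\Big(1,\ \min_\sigma\max_{v\in\sigma}\operatorname{dist}(x,C_v)\Big),\qquad\beta_v(x)=\max\big(0,\ \mu(x)-\operatorname{dist}(x,C_v)\big).$$
By (a), $\mu$ is positive and continuous, $\beta_v>0$ on $C_v$, and $\{v:\beta_v(x)>0\}$ is always a simplex. Normalizing the $\beta_v$ gives barycentric coordinates of a continuous map $\Phi:\mathbb R^n\to|\Delta|$. It sends $C_v$ into the open star of $v$.

Since $\mathbb R^n$ is simply connected, $\Phi$ lifts to a map $\widetilde\Phi$ into the universal cover. The connected set $\widetilde\Phi(x([t_j,t_{j+1}]))$ lies in the open star of a single lift $\tilde v_j$ of $v_j$. Consecutive stars intersect, so $\tilde v_0\tilde v_1\cdots$ is an edge path lifting $\ell\ell\cdots$. The compact set $\widetilde\Phi(S)$ meets only finitely many open stars. Thus $\tilde v_{4i}=\tilde v_{4i'}$ for some $i<i'$, and $\ell^{\,i'-i}$ is contractible.

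*Finite order implies unsoundness.* Suppose $\ell^k$ is contractible, with $k\ge1$. Take the ODE $x_1'=-x_2$, $x_2'=x_1$. Let $S$ be the unit circle, and put $p+\mathrm iq=(x_1+\mathrm ix_2)^k$. Then (b) holds, and solutions starting in $S$ never leave it.

Map $S$ around $\ell$ exactly $k$ times, sending each arc of $S\cap Q_j$ onto the two half edges at $v_j$. Extend this to a continuous map $\Phi$ on the closed unit disk. The preimages $U_v$ of the open stars form an open cover of the disk. Cut the disk along a fine square grid, so that each closed piece can be assigned to some $U_v$ containing it. Let $C_v^0$ be the union of the pieces assigned to $v$, together with $S\cap Q_j$ if $v=v_j$. Then $C_v^0\subseteq U_v$. Let $C_v$ be the preimage of $C_v^0$ under the radial retraction of the plane onto the disk. These sets are closed and semialgebraic, and they satisfy (a) and (c). So $\mathrm R_\psi$ is unsound.

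*The reduction.* By the Novikov–Boone theorem [22], some finitely presented group $\mathcal G$ has an undecidable word problem. Its trivial words are recursively enumerable, so its nontrivial words are not. Let $\zeta$ be a new generator. For a word $\alpha$, the commutator $[\alpha,\zeta]$ in the free product $\mathcal G*\langle\zeta\rangle$ is trivial if $\alpha=1$ in $\mathcal G$. Otherwise it has infinite order, by the normal form for free products.

Add a generator $\ell$ with the relation $\ell=[\alpha,\zeta]$, and form the presentation complex. Subdivide each generator into four edges, and triangulate each 2-cell using new interior vertices. This computes $\Delta$ and $\ell$ from $\alpha$. The resulting rule $\mathrm R_\psi$ is sound iff $\alpha\ne1$ in $\mathcal G$. ∎
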